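# Exact and Optimal Risk Control for Multi-stage Retrieval Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems pass documents through a sequence of score thresholds. Tuning these thresholds jointly on one calibration set requires a guarantee for every threshold vector that the data certify. Existing learn-then-test methods obtain it through a union bound or a restricted testing order, and the best procedure has not been known. We determine the exact finite-sample cost of this guarantee for any number of stages. The largest risk among all threshold vectors that miss at most a given number of calibration targets is stochastically dominated by an explicit function of uniform spacings. The bound holds jointly across stages and is attained whenever the risk levels satisfy $\sum_k k\alpha_k<1$. It yields exact critical values and a uniform version of conformal risk control, with no grid and no data splitting. For the final risk of a two-stage cascade, at confidence at least 95% and power at least one half, the resulting rule asymptotically has the greatest worst-case power among all valid procedures.

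## 1 Introduction

Distribution-free calibration turns the scores of a trained model into decisions with a guaranteed risk. For one threshold and a binary loss, the theory is exact. The risk of a calibrated threshold is dominated by a beta law (Wilks, 1941). Its tail gives the best test in the learn-then-test (LTT) framework (Angelopoulos et al., 2021), and its mean gives the constant in conformal risk control (CRC) (Angelopoulos et al., 2024).

Search and recommendation systems have several thresholds, applied one after another. Xu et al. (2024) formulated the corresponding problem for two stages. They seek a set of threshold pairs whose risks are controlled uniformly, so that any pair can be selected afterwards. Their LTT procedure divides the error probability by the size of the first-stage grid, and their CRC procedures either are asymptotic or split the data. They leave the optimal testing procedure as an open problem.

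We address that problem for the class of losses in their retrieval application, with any number of stages. Theorem 1 identifies the multi-stage counterpart of the beta law, together with a least favourable distribution in which different stages lose the documents of different queries. Theorem 2 gives the corresponding CRC constant. With $n$ queries and $r$ allowed misses, the one-stage constant $(r+1)/(n+1)$ becomes, for two stages, exactly
$$\frac{r+1+(2r+1)\binom{2r}{r}4^{-r}}{n+1}.$$
Theorem 3 compares the resulting rule with all valid procedures, including those that learn a testing order or estimate the dependence between stages.

### Related work

**Multi-stage risk control.** Andéol et al. (2025) and Joshi et al. (2025) obtain finite-sample expected risk control without splitting, for one sequentially chosen threshold vector. Nguyen et al. (2024) give uniform bounds for a single threshold. Pareto testing (Laufer-Goldshtein et al., 2023) uses separate data to order the tests. Recent cascade methods still use a Bonferroni correction across rows of a grid (He et al., 2026). Lehmann et al. (2005) study maximin optimality for finitely many hypotheses.

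**Tolerance regions and scenario optimization.** Wald (1943) found the exact coverage when the allocation of discarded points to coordinates is fixed in advance. Campi and Garatti (2008) found the exact bound for convex programs without discarding. With $K$ variables and $r$ discarded constraints, Campi and Garatti (2011) bound the error probability by
$$\binom{r+K-1}{r}\,\mathbb P\big(\mathrm{Bin}(n,\alpha)\le r+K-1\big).\tag{1}$$
For cascades, we replace (1) by the exact worst case.

**Comparison inequalities.** The closest precursor of our comparison is Adler and Brown (1986). They use Slepian's inequality to show that the anti-diagonal distribution is extremal for the Gaussian limit of the bivariate empirical process. Our elementary step is the rearrangement inequality of Lorentz (1953), and mutually exclusive risks are extremal in a related problem of Dhaene and Denuit (1999). The way we fill cells resembles the growth model of Diaconis and Fulton (1991). The linear functional in Appendix A.1 is in the spirit of Grigoriev (2001).

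## 2 Problem setup

There are $K$ stages, with thresholds $\theta\in[0,1]^K$. Each document $d$ has a score vector $s(d)\in[0,1]^K$. It survives stage $k$ if $s_{1:k}(d)\le\theta_{1:k}$ coordinatewise. We observe $n$ i.i.d. queries. For each stage $k$, query $i$ carries a probability vector $w_i^{(k)}$ on its documents. The losses and risks are
$$L_i^{(k)}(\theta)=\sum_d w_i^{(k)}(d)\,\mathbf 1\{s_{1:k}(d)\not\le\theta_{1:k}\},\qquad R^{(k)}(\theta)=\mathbb E L_i^{(k)}(\theta).$$
The joint distribution of the scores and weights within a query is arbitrary.

Let $\mathcal K\subseteq[K]$ be the nonempty set of stages to be controlled, at levels $\alpha_k\in(0,1)$. We seek a data-dependent set $\mathcal R\subseteq[0,1]^K$ satisfying either
$$\mathbb P\big(\exists\,\theta\in\mathcal R,\ k\in\mathcal K:\ R^{(k)}(\theta)>\alpha_k\big)\le\delta\tag{2}$$
or
$$\mathbb E\sup_{\theta\in\mathcal R}R^{(k)}(\theta)\le\alpha_k\quad\text{for all }k\in\mathcal K.\tag{3}$$
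Throughout, $|x|$ is the sum of the coordinates of a nonnegative vector, and $\Phi,\varphi$ are the standard normal distribution function and density.

### 2.1 Targets and miss counts

For each query $i$ and stage $k$, independently draw one *target* document from $w_i^{(k)}$. Let $X_i^{(k)}$ be its first $k$ scores. Then $R^{(k)}(\theta)=\mathbb P(X_i^{(k)}\not\le\theta_{1:k})$. When a query has one relevant document, no randomization is involved. Section 4.2 treats the rule that uses the weighted losses directly.

For integers $r_k\ge0$, define
$$S^{(k)}(\theta)=\sum_{i=1}^n\mathbf 1\{X_i^{(k)}\not\le\theta_{1:k}\},\qquad V_k=\sup\{R^{(k)}(\theta):S^{(k)}(\theta)\le r_k\}.$$
The supremum is measurable, since it is a maximum over the finitely many choices of targets to keep.

## 3 Multi-stage risk control

### 3.1 LTT framework

Consider the null hypotheses $\mathcal H^{(k)}(\theta):R^{(k)}(\theta)>\alpha_k$, for all $\theta$ and $k\in\mathcal K$. The family-wise error rate (FWER) is the probability of rejecting at least one true hypothesis.

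**Procedure (count rule):**

1. Fix integer allowances $r=(r_k)_{k\in\mathcal K}$.
2. Reject $\mathcal H^{(k)}(\theta)$ if $S^{(k')}(\theta)\le r_{k'}$ for every $k'\in\mathcal K$ with $k'\le k$.
3. Return $\mathcal R=\{\theta:S^{(k)}(\theta)\le r_k\text{ for all }k\in\mathcal K\}$.

To calibrate the allowances, put $m=\sum_{k\in\mathcal K}k(r_k+1)$. Consider arrays $x=(x_{k,l,j})$ with $m$ entries, indexed by $k\in\mathcal K$, $1\le l\le k$ and $0\le j\le r_k$. Define
$$\Psi_k(x)=\max_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k=r_k}}\ \sum_{l=1}^k\sum_{j=0}^{j_l}x_{k,l,j}.$$
When $m\le n$, let $D$ be an array of $m$ distinct spacings among the $n+1$ spacings cut from $[0,1]$ by $n$ independent uniform points. Set
$$V_k^*=\Psi_k(D),\qquad p(r)=\mathbb P(\exists k\in\mathcal K:V_k^*>\alpha_k).$$

**Theorem 1.**

*(a) If $m\le n$, then for every distribution of the queries,*
$$\mathrm{FWER}\le\mathbb P(\exists k\in\mathcal K:V_k>\alpha_k)\le p(r).$$

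*(b) If $\sum_{k\in\mathcal K}k\alpha_k<1$, there is a distribution under which the FWER equals $p(r)$ whenever $m\le n$, and equals one whenever $m>n$.*

Thus $p(r)\le\delta$ implies (2). Under the condition in (b), the theorem characterizes all allowances that control the FWER. For two stages the condition is $\alpha_1+2\alpha_2<1$, which covers every setting in the experiments of Xu et al.

When $\mathcal K=\{K\}$, each sum in $\Psi_K(D)$ has the $\mathrm{Beta}(r+K,n+1-r-K)$ law. Formula (1) is exactly the union bound over these strongly dependent sums.

The following explicit bound needs no relation between $n$ and the number of stages. Let $\Gamma_k$ be a sum of $k$ independent standard exponentials.

**Corollary 1.** *For all $n$, $k$ and $x>0$, if $r_k+\sqrt{2r_kx}+x\le n\alpha_k$, then $\mathbb P(V_k>\alpha_k)\le2\,\mathbb P(\Gamma_k>x)$.*

### 3.2 Expected risk control

Let $Y_k=\Psi_k(E)$, where $E$ is an array of independent standard exponentials, and write $G_k(r_k)=\mathbb EY_k$.

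**Theorem 2.** *If $k\in\mathcal K$ and $k(r_k+1)\le n$, the count rule satisfies*
$$\mathbb E\sup_{\theta\in\mathcal R}R^{(k)}(\theta)\le\frac{G_k(r_k)}{n+1}.\tag{4}$$
*For $k\le2$, some distribution attains equality. For every $k$, some distribution attains the bound up to $\mathbb E(V_k^*-1/k)_+$. Moreover,*
$$G_1(r)=r+1,\qquad G_2(r)=r+1+(2r+1)\binom{2r}{r}4^{-r},\qquad G_k(r)\le r+\sqrt{2kr}+k.$$

Choosing such allowances with $G_k(r_k)\le(n+1)\alpha_k$ gives (3), using all the data at every stage. For fixed $k$, the remainder $\mathbb E(V_k^*-1/k)_+$ is exponentially small in $n$ if $\limsup r_k/n<1/k$, by the union bound above.

### 3.3 Optimality among all procedures

Theorem 1 identifies the best count rule. We now ask whether a different kind of procedure can do better. Take $\mathcal K=\{K\}$, drop the stage index, and fix $\alpha<1/K$ and $\delta\in(0,1)$. Put $\sigma^2=\alpha(1-\alpha)$.

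A procedure $\mathcal R_n$ may use all scores, all weights and external randomness. Call it *valid* if it satisfies (2) for every distribution. For $\mu>0$, its worst-case type II error is
$$\eta_n(\mu)=\sup\mathbb P(\theta\notin\mathcal R_n),$$
where the supremum is over all distributions and fixed $\theta$ with $R(\theta)\le\alpha-\mu\sigma/\sqrt n$.

Let $Z$ be the continuous centred Gaussian field on $\Delta=\{t\in\mathbb R_+^K:|t|=1\}$ with
$$\operatorname{Cov}(Z(t),Z(t'))=\frac{|t\wedge t'|-\alpha}{1-\alpha}.$$
Write $Z^*=\max_\Delta Z$, and define $z_\delta$ by $\mathbb P(Z^*>z_\delta)=\delta$.

**Theorem 3.**

*(a) The count rule with the largest $r$ such that $m\le n$ and $p(r)\le\delta$ is valid, and $\eta_n(\mu)\to\Phi(z_\delta-\mu)$.*

*(b) Every sequence of valid procedures satisfies, for all $\mu>0$ and $\delta<\delta'<1$,*
$$\liminf_n\eta_n(\mu)\ge(1-\delta/\delta')\,\Phi(z_{\delta'}-\mu).$$

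*(c) If $K=2$, $\delta\le0.05$ and $\mu\ge z_\delta$, every sequence of valid procedures satisfies*
$$\liminf_n\eta_n(\mu)\ge\Phi(z_\delta-\mu).$$

For two stages, one rule is therefore asymptotically minimax at every margin where its power is at least one half. For any $K$, part (b) shows that no valid procedure has less than half the limiting type II error of the count rule run at level $2\delta$. Letting $\mu\to\infty$ in (b) also shows that no valid procedure achieves the curve $\Phi(z-\mu)$ with $z<z_\delta$.

## 4 Application to ranked retrieval

In the setting of Xu et al., $\theta=(\lambda,\gamma)$, and the two scores are one minus the retrieval score and one minus the ranking score. Their retrieval loss has uniform weights on the relevant documents. Their ranking loss has weights proportional to $1/\log(j+1)$ along the true ranking. Both belong to the model of Section 2.

### 4.1 Exact two-stage calibration

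**Corollary 2.** *Let $\mathcal K=\{1,2\}$, $\alpha_1+2\alpha_2<1$ and $m\le n$. Let $(C,A,B)$ be multinomial counts from $n$ trials, in cells of probabilities $(\alpha_1,\alpha_2,\alpha_2)$. The worst-case FWER of the count rule is*
$$\mathbb P(C\le r_1\text{ or }A\wedge B\le r_2)+\mathbb E\big[(B-r_2-1)_+\mathbf 1\{A=r_2,\ C>r_1\}\big].$$
*For $\mathcal K=\{2\}$ and $\alpha_2<1/2$, the same formula holds with the conditions on $C$ removed.*

The unsplit CRC set of Xu et al. uses the allowance $r_2=(n+1)\alpha_2-1$. Theorem 2 quantifies the cost of this choice. With binary losses and unrestricted thresholds, its worst-case uniform second-stage risk is $\alpha_2+(2+o(1))\sqrt{\alpha_2/(\pi n)}$. Calibrating with $G_2$ removes this excess, and no larger allowance does.

### 4.2 Calibration without sampling targets

**Corollary 3.** *Suppose $m\le n$, and replace $S^{(k)}$ by $\sum_iL_i^{(k)}$ in the count rule. The resulting deterministic rule has FWER at most $2p(r)$, and*
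$$\mathbb E\sup_{\theta\in\mathcal R}R^{(k)}(\theta)\le\frac{G_k(r_k)}{n+1}+\sqrt{\operatorname{Var}V_k^*}.$$

The distribution in Theorem 1(b) has binary losses. In that regime, the worst-case FWER of the deterministic rule therefore lies between $p(r)$ and $2p(r)$.

## 5 Conclusion & Discussion

We have found the exact worst case for the joint calibration of cascade thresholds, and used it to obtain finite-sample guarantees and an asymptotically optimal two-stage rule.

**Exchangeable data.** Proposition 1 below needs only exchangeability. It therefore also certifies the number of misses in a finite test batch, or in a finite collection sampled without replacement.

**Remaining questions.** We do not know whether the factor two in Corollary 3 can be removed at small error levels, or whether Theorem 3(c) extends to $K\ge3$. Theorem 1(a) remains valid when $\sum_kk\alpha_k\ge1$, but we do not claim that it is then sharp. Our optimality statements concern the worst case. A method that adapts to the variance can do better on weighted losses with little variability.

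## Appendix A: Theoretical results

### A.1 A finite-population comparison

Suppose that $n$ calibration queries and $N$ test queries, with their targets, are exchangeable. Let $W_k$ be the largest number of stage-$k$ test targets missed by any $\theta$ with $S^{(k)}(\theta)\le r_k$. Choose uniformly a vector of $n+1$ nonnegative integers with sum $N$, and arrange its first $m$ entries in an array $D^{(N)}$.

**Proposition 1.** *If $m\le n$, then for all integers $1\le t_k\le N$,*
$$\mathbb P(\exists k:W_k\ge t_k)\le\mathbb P\big(\exists k:\Psi_k(D^{(N)})\ge t_k\big).$$

**Proof.** We transform a system of disjoint lists into the actual score lists by local moves, each of which can only reduce the chance of an error. The disjoint lists have more cells than there are queries, so this chance is measured by a linear functional that extends expectation.

*Step 1: two families of sets.* Condition on the unordered collection of $M=n+N$ queries, and call them the *real cells*. The indicator $\omega\in\{0,1\}^M$ of the calibration set is uniform among vectors with $n$ ones. Write $\omega(C)$ for the number of ones in a set $C$.

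Let $\pi_{k,l}$ list the real cells in decreasing order of the $l$-th coordinate of $X^{(k)}$, with ties broken independently of $\omega$. The set missed by any $\theta$ at stage $k$ is a union of prefixes of $\pi_{k,1},\dots,\pi_{k,k}$.

Put $h_k=t_k+r_k\le M$. Consider indices $u=(k,a)$, where $a\in\mathbb Z_+^k$ and $|a|=h_k$. Build $A_u$ by taking, for $l=1,\dots,k$ in turn, the first $a_l$ cells of $\pi_{k,l}$ not already taken. Every union of prefixes of size $h_k$ is some $A_u$. For any family $\mathcal C=(C_u)$, define
$$f_{\mathcal C}(\omega)=\mathbf 1\{\exists u=(k,a):\omega(C_u)\le r_k\}.$$

If $W_k\ge t_k$, some union of prefixes has at most $r_k$ ones and at least $t_k$ zeros. Shorten or lengthen its prefixes, one position at a time, until its size is $h_k$. Shortening preserves the bound on the ones. Lengthening preserves the bound on the zeros, which at size $h_k$ implies the bound on the ones. Hence $f_{\mathcal A}(\omega)=1$.

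For every $(k,l)$, introduce a list of new *private cells* $e_{k,l,1},\dots,e_{k,l,M}$, each with its own bit. Define
$$B_{(k,a)}=\{e_{k,l,j}:l\le k,\ j\le a_l\}.$$

*Step 2: the functional.* For a function $g$ of all the bits, let $\mathbb E_qg$ be its mean when the bits are independent and each is zero with probability $q$. This is a polynomial in $q$. With $[q^N]$ denoting a power-series coefficient, set
$$\mathcal L(g)=\binom Mn^{-1}[q^N]\ (1-q)^{-n-1}\,\mathbb E_qg.$$
The functional is linear and invariant under permutations of cells. It has two further properties.

(i) *If $g$ depends only on the real cells, $\mathcal L(g)$ is its average over vectors with $n$ ones.* Indeed, the indicator of a vector in $\{0,1\}^M$ with $v$ ones contributes the coefficient $[q^{v-n}](1-q)^{v-n-1}$. This is one when $v=n$ and zero otherwise.

(ii) *If $g\ge0$ is computed by a decision tree that reads at most $n+1$ ones on every path, then $\mathcal L(g)\ge0$.* Indeed, a leaf with $v$ ones and $v'$ zeros contributes a nonnegative multiple of $q^{v'}(1-q)^{v-n-1}$. All its coefficients are nonnegative when $v\le n+1$.

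*Step 3: one move.* For cells $e$ and $c$, the move $e\to c$ replaces $e$ by $c$ in every set that contains $e$ but not $c$. Suppose it takes $\mathcal C$ to $\mathcal C'$. Let $\tilde\omega$ be $\omega$ with these two bits exchanged. We claim that
$$g(\omega):=f_{\mathcal C}(\omega)+f_{\mathcal C}(\tilde\omega)-f_{\mathcal C'}(\omega)-f_{\mathcal C'}(\tilde\omega)\ge0.\tag{5}$$
If $\omega_c=\omega_e$, then $g=0$. The same is true if a set containing both cells or neither has at most its allowance of ones.

Otherwise, fix the remaining bits. Let $f_c(x)$ indicate that some set of $\mathcal C$ containing $c$ but not $e$ has at most its allowance of ones when $\omega_c=x$. Define $f_e$ symmetrically. Both functions are non-increasing, and
$$\begin{aligned}g&=[f_c(0)\vee f_e(1)]+[f_c(1)\vee f_e(0)]-[f_c(0)\vee f_e(0)]-[f_c(1)\vee f_e(1)]\\&=(f_c(0)-f_c(1))(f_e(0)-f_e(1))\ge0.\end{aligned}$$

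*Step 4: the sequence of moves.* Start with $\mathcal B$. For each $k$, process $l=1,\dots,k$ in increasing order. For each $l$, process $j=M,\dots,1$ in decreasing order. For each $j$, apply the moves $e_{k,l,j}\to c$ as $c$ runs through $\pi_{k,l}$.

In each set containing $e_{k,l,j}$, this replaces that cell by the first absent cell of $\pi_{k,l}$. Such a cell exists because $h_k\le M$. The final family is therefore $\mathcal A$.

During a move of $e=e_{k,l,j}$, associate a *current list* with every pair $(k',l')$:

- for a finished pair, it is $\pi_{k',l'}$;
- for a pair not yet started, it is the private list;
- for $(k,l)$, it is $e_{k,l,1},\dots,e_{k,l,j-1}$ followed by $\pi_{k,l}$.

Both before and after the move, each stage-$k'$ set with $e$ deleted is a union of prefixes of its $k'$ current lists. To see this, note that repeatedly adding the first absent cell of a list amounts to taking a union with a prefix. Also, a set that has received a real cell from the active list has $a_l\ge j$, so it still contains $e_{k,l,1},\dots,e_{k,l,j-1}$.

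Now compute (5) as follows. Read $\omega_c$ and $\omega_e$, and stop if they agree. Otherwise, read each current list of each stage $k'$ until it ends or until $r_{k'}+1$ ones outside $c$ have been met in that list. A set containing an unread cell has at least $r_{k'}+1$ ones outside $\{c,e\}$, so it affects none of the four terms. Thus the bits read determine $g$.

At most $m+1\le n+1$ ones are read. By (ii) and permutation invariance,
$$0\le\mathcal L(g)=2\mathcal L(f_{\mathcal C})-2\mathcal L(f_{\mathcal C'}).$$
Combining all the moves with (i) gives $\mathbb P(f_{\mathcal A}=1)\le\mathcal L(f_{\mathcal B})$.

*Step 5: evaluation.* Extend the private lists by independent bits. Let $x_{k,l,j}$ count the zeros between the $j$-th and $(j+1)$-st ones of list $(k,l)$, with $j=0$ denoting the initial run. Under $\mathbb E_q$ these counts are independent, with masses $(1-q)q^x$.

The longest prefix with at most $j$ ones has length $j+x_{k,l,0}+\dots+x_{k,l,j}$. Hence $f_{\mathcal B}=1$ exactly when $\Psi_k(x)\ge t_k$ for some $k$. It follows that
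$$(1-q)^{-n-1}\mathbb E_qf_{\mathcal B}=\sum_{x\in\mathbb Z_+^m}\ \sum_{x'\in\mathbb Z_+^{n+1-m}}\mathbf 1\{\exists k:\Psi_k(x)\ge t_k\}\,q^{|x|+|x'|}.$$
There are $\binom Mn$ pairs $(x,x')$ with total $N$. Thus $\mathcal L(f_{\mathcal B})$ is the claimed upper bound. ∎

### A.2 Proof of Theorem 1

**(a)** The first inequality follows from the definition of the rule. For the second, append infinitely many i.i.d. test queries and take $t_k=\lceil\alpha_kN\rceil$. If $V_k>\alpha_k$, the strong law, applied conditionally on the calibration data, gives $W_k\ge t_k$ for all large $N$.

Also, $D^{(N)}/N$ converges in law to $D$, and $\Psi_k$ is continuous and positively homogeneous. Each $V_k^*$ has no atoms, being a maximum of finitely many beta variables. Fatou's lemma and Proposition 1 give the result.

**(b)** Choose $\beta_k>\alpha_k$ with $\sum_kk\beta_k=1$. Give each query one document per controlled stage, carrying all the weight of that stage. For $l\le k$, the query has *type* $(k,l)$ with probability $\beta_k$. In that case $X_l^{(k)}$ is uniform on $((k-1)/K,k/K)$, and every other score is zero.

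Call $\beta_k(k-KX_l^{(k)})$ the *position* of the query. A threshold $\theta_l$ drops the positions in an interval $(0,a_l)$, where $a_l\in[0,\beta_k]$, and $R^{(k)}(\theta)=a_1+\dots+a_k$.

Raise to $(k-1)/K$ every threshold below that value. This changes neither $R^{(k)}$ nor $S^{(k)}$, and it makes all earlier miss counts zero. Hence the FWER equals $\mathbb P(\exists k:V_k>\alpha_k)$.

If some type $(k,l)$ occurs at most $r_k$ times, then $V_k\ge\beta_k>\alpha_k$. This is certain when $m>n$. If no type is so rare, let $x$ collect the first $r_k+1$ gaps between the ordered positions of each type, starting from zero. Then $V_k=\Psi_k(x)$. On the region where each type's gaps sum to less than $\beta_k$, the array $x$ has density
$$\frac{n!}{(n-m)!}(1-|x|)^{n-m}.$$
This is also the density of $D$ there. The region contains $\{x\ge0:\Psi_k(x)\le\alpha_k\text{ for all }k\}$, so the probability of no error is $1-p(r)$. ∎

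### A.3 Proof of Corollary 1

Write $r=r_k$ and $y=r+\sqrt{2rx}+x$. We first show that
$$\mathbb P(Y_k>y)\le\mathbb P(\Gamma_k>x).\tag{6}$$
For $r=0$ this is an equality. Otherwise set $u=\log(y/r)$, and extend the $k$ exponential lists to independent unit-rate Poisson processes $\Pi_l$. By Ville's inequality, each
$$Q_l=\sup_{t\ge0}\{(1-e^{-u})t-u\Pi_l(t)\}$$
is stochastically at most a standard exponential. Evaluating just before the arrivals that attain $Y_k$ gives $(1-e^{-u})Y_k-ur\le\sum_lQ_l$. With $s=\sqrt{2x/r}$, we have $y/r=1+s+s^2/2\le e^s$. Therefore $(1-e^{-u})y-ur\ge x$, which proves (6).

Next take $n'>n$ queries. Independently retain each with probability $n/n'$, and set all scores of the others to zero. This multiplies the risk by $n/n'$. The number retained has median $n$, and deleting calibration queries can only increase $V_k$. Theorem 1, with $\mathcal K=\{k\}$ and large sample size $n'$, gives
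$$\tfrac12\mathbb P(V_k>\alpha_k)\le\mathbb P(n'V^*_{k,n'}>n\alpha_k).$$
As $n'\to\infty$, $n'V^*_{k,n'}$ converges in law to $Y_k$. Apply (6). ∎

### A.4 Proof of Theorem 2

Uniform spacings are $n+1$ independent exponentials divided by their sum, and they are independent of that sum. Thus $\mathbb EV_k^*=G_k(r_k)/(n+1)$. Integrating Theorem 1(a) with $\mathcal K=\{k\}$ proves (4).

For sharpness, set the scores of all other stages' targets to zero. The construction in A.2 with $\beta_k=1/k$ gives equality of tails below $1/k$, so $\mathbb EV_k\ge\mathbb E\min(V_k^*,1/k)$. This includes equality for $k=1$.

For $k=2$, take $X^{(2)}=(U,1-U)$ with $U$ uniform. A threshold pair keeps an interval. Dropping $j$ points on the left and $r-j$ on the right loses, at most, the first $j+1$ and last $r-j+1$ spacings, and this is attained. Hence $V_2$ has the law of $V_2^*$.

The formula for $G_1$ is immediate. The $r+1$ sums defining $Y_2$ start with mean $r+2$, and their successive increments are independent differences of two exponentials. Let $T_j$ be the partial sums of these increments. Kac's (1954) identity for random walks gives
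$$G_2(r)=r+2+\mathbb E\max_{0\le j\le r}T_j=r+2+\sum_{j=1}^r\frac{\mathbb E(T_j)_+}{j}.$$
Here $T_j$ has the law of $\Gamma_{2j}(2B-1)$, with independent $B\sim\mathrm{Beta}(j,j)$. Integration gives $\mathbb E(T_j)_+=j\binom{2j}{j}4^{-j}$. Now use
$$\sum_{j=0}^r\binom{2j}{j}4^{-j}=(2r+1)\binom{2r}{r}4^{-r}.$$

Finally, (6) says that $Y_k$ is stochastically at most $r+\sqrt{2r\Gamma_k}+\Gamma_k$. Jensen's inequality gives the bound on $G_k$. ∎

### A.5 Proof of Theorem 3

Use the model of A.2 with $\mathcal K=\{K\}$ and $\beta_K=1/K$. Identify thresholds with vectors $a\in[0,1/K]^K$, so that $R(a)=|a|$.

**(a)** The average of $Z$ over the vertices of $\Delta$ has the same positive covariance $(1/K-\alpha)/(1-\alpha)$ with every $Z(t)$. It is therefore a nondegenerate normal variable independent of all increments. So $Z^*$ has a positive continuous density, and $z_\delta$ is well defined.

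By Theorem 1(b), $p(r)=\mathbb P(\min_{t\in\Delta}S(\alpha t)\le r)$. By Donsker's theorem, $(n\alpha-S(\alpha t))/(\sigma\sqrt n)$ converges in law to $Z(t)$ in the uniform norm. Hence the largest valid allowance is
$$r_n=n\alpha-z_\delta\sigma\sqrt n+o(\sqrt n).$$
Under every distribution, $S(\theta)$ is $\mathrm{Bin}(n,R(\theta))$. The central limit theorem proves (a).

For the lower bounds, fix a valid sequence and put $\eta=\liminf_n\eta_n(\mu)$. Let $\Delta_J=\Delta\cap J^{-1}\mathbb Z^K$.

**Lemma 1.** *For every $J$ and $\mu'>\mu$, there is a random vector $b\in[-\infty,\infty]^{\Delta_J}$, independent of $Z$, such that*
$$\mathbb P(\exists t\in\Delta_J:Z(t)>b_t)\le\delta,\qquad\mathbb E\Phi(b_t-\mu')\le\eta\quad\text{for all }t\in\Delta_J.\tag{7}$$

**Proof.** For each type, cut the positions $(0,\alpha)$ into $J$ equal bins. Put everything else in one remaining bin. For $h\in\mathbb R^{KJ}$, give bin $(l,i)$ probability $\alpha/J+h_{l,i}/\sqrt n$, keeping the conditional laws within bins fixed. This is a regular multinomial model. Its normalized bin frequencies $T_n$, centred at $\alpha/J$, converge to $N(h,\Sigma)$ with $\Sigma$ nonsingular. Define
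$$\ell_t(h)=\sigma^{-1}\sum_l\sum_{i\le Jt_l}h_{l,i}.$$
If $\zeta\sim N(0,\Sigma)$, then $(\ell_t(\zeta))_t$ has the law of $Z$ on $\Delta_J$.

For each $t$, fix a coordinate where $t$ is positive. Obtain $a_n(t,u)$ from $\alpha t$ by subtracting $\sigma u/\sqrt n$ from that coordinate. For fixed $h$, uniformly over $|u|\le n^{1/4}$,
$$R(a_n(t,u))=\alpha+\sigma\{\ell_t(h)-u+o(1)\}/\sqrt n.\tag{8}$$
Let $U_n(t)$ be the infimum of the rational $u$ in this range with $a_n(t,u)\in\mathcal R_n$, where $\inf\emptyset=\infty$.

Take a subsequence along which $\eta_n(\mu)\to\eta$ and $(T_n,U_n)$ converges in law under $h=0$. This is possible because $U_n$ takes values in a compact space. By local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 6.6 and 7.2), the pair converges under every $h$. In the limit, $T\sim N(h,\Sigma)$, and the conditional law of $U$ given $T$ does not depend on $h$.

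By (8), for large $n$ the event $U_n(t)<\ell_t(h)-\varepsilon$ implies a false certification. For rational $u>\ell_t(h)+\mu$, the event $U_n(t)>u$ has probability at most $\eta_n(\mu)$. Apply the portmanteau theorem to these open sets, then let $\varepsilon\downarrow0$ and $u\downarrow\ell_t(h)+\mu$. This gives
$$\mathbb P_h(\exists t:U(t)<\ell_t(h))\le\delta,\qquad\mathbb P_h(U(t)>\ell_t(h)+\mu)\le\eta.$$

Set $\rho=\mu/\mu'$, and average over the prior $h\sim N(0,\rho^2\Sigma/(1-\rho^2))$. Then $h=\rho^2T+\rho\zeta$, where $\zeta\sim N(0,\Sigma)$ is independent of $(T,U)$. The choice $b_t=(U(t)-\rho^2\ell_t(T))/\rho$ gives (7). ∎

**(b)** Put $z=z_{\delta'}$. By (7), $\mathbb P(b_t>z)\le\eta/\Phi(z-\mu')$ for each $t$. Apply this at the maximizer of $Z$ on $\Delta_J$, using independence:
$$\delta\ge\mathbb P\Big(\max_{\Delta_J}Z>z\Big)\Big(1-\frac{\eta}{\Phi(z-\mu')}\Big).$$
Let $J\to\infty$ and $\mu'\downarrow\mu$, and rearrange.

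**(c)** Identify $\Delta$ with $[0,1]$. The covariance of $Z$ is $1-|t-t'|/(1-\alpha)$. After rescaling, its restriction to $[0,1-\alpha]$ is the process with covariance $1-|t-t'|$ on $[0,1]$. By Slepian (1961), the maximum of that process exceeds $x$ with probability
$$1-\Phi(x)^2+\varphi(x)\{x\Phi(x)+\varphi(x)\}.$$
This exceeds $0.056$ at $x=2.5$. Hence $z:=z_\delta\ge2.5$.

*A representation of the maximum.* Put $c^2=1/(2(1-\alpha))<1$. Comparing covariances gives
$$Z(t)=\sqrt{1-c^2}\,N_0+c\,(2B(t)-B(1)),$$
where $B$ is a Brownian motion and $N_0$ is an independent standard normal. Let $t^*$ be the time of the maximum. The rescaled paths on its two sides are independent Brownian meanders, independent of $t^*$ (Denisov, 1984). Their endpoints $M_1,M_2$ have density $xe^{-x^2/2}$ on $x>0$. Thus
$$Z^*=\sqrt{1-c^2}\,N_0+c\sqrt{t^*}\,M_1+c\sqrt{1-t^*}\,M_2.$$
The three coefficients form a unit vector. In polar coordinates, the length $\chi$ of $(N_0,M_1,M_2)$ is independent of its direction and has density $g(y)=\frac23y^4\varphi(y)$. Consequently,
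$$Z^*=\Xi\chi,\qquad\Xi\le1,\qquad\chi\text{ is independent of }(\Xi,t^*).\tag{9}$$

*A supporting inequality.* Fix $\nu\ge z$. For $0<\xi\le1$, let $g_\xi$ be the density of $\xi\chi$, and put $\kappa(\xi)=g_\xi(z)/\varphi(z-\nu)$. For $\xi\le0$, put $\kappa(\xi)=0$. We claim that for all $x\in[-\infty,\infty]$,
$$\mathbb P(\xi\chi>x)+\kappa(\xi)\Phi(x-\nu)\ge\mathbb P(\xi\chi>z)+\kappa(\xi)\Phi(z-\nu).\tag{10}$$
This is immediate for $\xi\le0$. For $\xi>0$, the ratio $g_\xi(x)/\varphi(x-\nu)$ vanishes on $x\le0$. On $x>0$, its logarithm is, up to a constant,
$$4\log x-(\xi^{-2}-1)x^2/2-\nu x.$$
This is concave and decreasing at $z$. The left side of (10) therefore increases, then decreases until $z$, then increases again. It remains to check $x=-\infty$, where the claim is
$$g_\xi(z)\,\frac{\Phi(z-\nu)}{\varphi(z-\nu)}\le\mathbb P(\chi\le z/\xi).$$
The fraction is at most $\sqrt{\pi/2}$. Since $yg(y)$ decreases for $y\ge\sqrt5$, we have $g_\xi(z)\le g(2.5)<0.46$. The left side is thus below $0.58$, whereas the right side is at least $\mathbb P(\chi\le2.5)>0.71$. This proves (10).

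*Conclusion.* Let $\hat t$ be the point of $\Delta_J$ nearest to $t^*$. Given $\varepsilon>0$, choose $J$ so that $\mathbb P(Z(\hat t)<Z^*-\varepsilon)\le\varepsilon$. By (7),
$$\mathbb P(Z^*>b_{\hat t}+\varepsilon)\le\delta+\varepsilon.$$
Apply (10) with $\nu=\mu'+\varepsilon$, $\xi=\Xi$ and $x=b_{\hat t}+\varepsilon$, and take expectations. By (7), (9) and the independence of $b$ and $Z$,
$$\delta+\varepsilon\ge\delta+\mathbb E\kappa(\Xi)\,\{\Phi(z-\mu'-\varepsilon)-\eta\}.$$
Since $\mathbb P(\Xi>0)>0$ and $\varphi$ is bounded, $\mathbb E\kappa(\Xi)$ is bounded away from zero uniformly in $\nu$. Letting $\varepsilon\downarrow0$ and $\mu'\downarrow\mu$ proves (c). ∎

### A.6 Proof of Corollary 2

We compute in the model of A.2, by a reflection argument like that used for scan statistics (Naus, 1965). Let $C$ count the positions of type $(1,1)$ below $\alpha_1$. Let $A$ and $B$ count those of types $(2,1)$ and $(2,2)$ below $\alpha_2$. An error is certain if $C\le r_1$ or $A\wedge B\le r_2$.

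Otherwise, move the second-stage allocation $(a,\alpha_2-a)$ from $a=0$ to $a=\alpha_2$. Given $C$, $A=x$ and $B=y$, the miss count follows a uniformly random path from $y$ to $x$, with $x$ up-steps and $y$ down-steps. Almost surely, an error occurs exactly when this path reaches $r_2$. By reflection, this has probability $\binom{x+y}{r_2}/\binom{x+y}{x}$.

Multiplying by $\mathbb P(A=x,B=y,C>r_1)$ gives $\mathbb P(A=r_2,B=x+y-r_2,C>r_1)$. For a fixed sum $s=x+y$, there are $(s-2r_2-1)_+$ pairs with $x,y>r_2$. Summing over $s$ proves the formula. The case $\mathcal K=\{2\}$ is identical, without $C$. ∎

### A.7 Proof of Corollary 3

Condition on the queries, and suppose that $\sum_iL_i^{(k)}(\theta)\le r_k$ and $R^{(k)}(\theta)>\alpha_k$ for some $k$ and $\theta$. Then $S^{(k)}(\theta)$ is a sum of independent Bernoulli variables with mean at most $r_k$.

When such a sum has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). Increasing the success probabilities until the mean is $r_k$ shows that $S^{(k)}(\theta)\le r_k$ with conditional probability at least one half. On that event $V_k>\alpha_k$. Theorem 1 now bounds the FWER by $2p(r)$.

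The same argument shows that $\bar V=\sup_{\theta\in\mathcal R}R^{(k)}(\theta)$ satisfies $\mathbb P(\bar V>t)\le2\,\mathbb P(V_k^*>t)$ for every $t\in(0,1)$. With $v=\mathbb EV_k^*$, integration gives
$$\mathbb E\bar V\le v+2\,\mathbb E(V_k^*-v)_+=v+\mathbb E|V_k^*-v|\le v+\sqrt{\operatorname{Var}V_k^*}.\qquad∎$$
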